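# The Minimal Number of Channels in Each Layer of a Deep ReLU CNN

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many channels a layer of a two-dimensional ReLU convolutional neural network (CNN) needs for universal approximation at fixed depth. For $d\times d$ images and $3\times3$ kernels, He, Li, and Xu obtained universality with $\lfloor d/2\rfloor$ layers, a wide last layer, and $(2\ell+1)^2$ channels in layer $\ell$. For odd $d$ and constant padding, we show that the least possible number in layer $\ell$ is exactly $3$ if $\ell\le d/6$, exactly $4$ if $d/6<\ell<d/4$, and exactly $\lceil d^2/(d-2\ell)^2\rceil$ afterwards. For large $d$, no architecture attains all these minima at once. The least total number of channels before the last layer, over all depths, is $(\pi^2/8-1)d^2+O(d\log d)$. These savings leave the approximation rate unchanged, and the construction extends to ResNet, pre-act ResNet, and MgNet.

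## 1 Introduction

Our aim is to find the smallest numbers of channels with which a deep ReLU CNN of fixed depth is a universal approximator.

Zhou [19] proved the universality of one-dimensional CNNs by factoring long filters into short ones. Petersen and Voigtlaender [16] compared periodic CNNs with fully connected networks on equivariant targets. For general functions of $d\times d$ images, He, Li, and Xu [9] showed that a CNN with $3\times3$ kernels and $\lfloor d/2\rfloor$ layers represents any one-hidden-layer ReLU network with $N$ neurons. Their last layer has $N$ channels. Each earlier layer $\ell$ has $(2\ell+1)^2$ channels, one for every pixel in its receptive field. Further multi-channel constructions appear in [4, 13]. The results of [10, 14, 18] use few channels, but there the depth grows with the accuracy.

It is observed in [9] that practical networks rarely meet both the depth and the channel requirements of that construction. This suggests the following question. *If the depth is fixed and only the last layer may grow, how many channels does layer $\ell$ really need?*

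We first answer the question for each layer separately. For odd $d$, constant padding, and depth $(d-1)/2$, the minimum is

$$
c_\ell^*=\begin{cases}3,&\ell\le d/6,\\ 4,&d/6<\ell<d/4,\\ \lceil d^2/(d-2\ell)^2\rceil,&\ell>d/4.\end{cases}\tag{1.1}
$$

The last case extends to even $d$, periodic padding, and greater depth. We then consider all layers together. The minima in (1.1) are incompatible with one another when $d$ is large, but the numbers $\lceil d/(d-2\ell)\rceil^2$ can be used simultaneously. Before the last layer, this lowers the number of channels from order $d^3$ to order $d^2$, and the number of kernel entries from order $d^5$ to order $d^4$. Both leading constants are optimal over all depths. Finally, we treat the residual architectures of [9].

The proof of (1.1) has two parts. The analytic part shows that the ReLU architecture is universal exactly when some *linear* network of unpadded convolutions, with the same numbers of channels, is injective. The algebraic part finds the least number of filters of a given size whose unpadded convolutions determine an image.

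The algebraic problem is an analogue, on $\mathbb P^1\times\mathbb P^1$, of Fröberg's problem on ideals generated by generic forms [5]. See [1] for three variables, [15] for forms of equal degree, and [6] for questions in the bigraded setting. The cases of three and four filters are classical in substance, being related to Dixon's resultant [3] and to multi-channel deconvolution [8]. We have not seen the exact count for large filters in the literature.

Several other ingredients are known. Large biases are used to linearize ReLU layers in [9, 19]. Directions along which a narrow network is constant are used for lower bounds in [7], and products of directional derivatives are used to annihilate sums of ridge functions in [2]. Sums of generic point evaluations are a standard source of maps of maximal rank [11].

Section 2 contains the results on injective convolutions. Section 3 applies them to classic ReLU CNNs, and Section 4 to ResNet and MgNet. Section 5 concludes.

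## 2 Injective convolutions with few channels

In this section, all convolutions are linear and unpadded. Intervals of indices consist of integers, and the pixels of an $n\times n$ image are indexed by $[0,n)^2$. Let $\mathcal R_n$ be the space of real polynomials in $u,v$ of degree less than $n$ in each variable. We identify an array $(f_{i,j})$ with $\sum f_{i,j}u^iv^j$.

For $1\le w\le n$, a filter $f\in\mathcal R_{n-w+1}$ maps $X\in\mathbb R^{n\times n}$ to

$$
[f\star X]_\beta=\sum_\alpha f_\alpha X_{\alpha+\beta},\qquad \beta\in[0,w)^2 .
$$

A $c'\times c$ matrix of such filters defines an *unpadded convolution* $\mathbb R^{c\times n\times n}\to\mathbb R^{c'\times w\times w}$. Its adjoint is the map $\mathcal R_w^{c'}\to\mathcal R_n^c$ given by multiplication with the transposed polynomial matrix. In particular, a composition of unpadded convolutions is again one.

For $1\le w<d$, put $a=d-w$. Let $\nu(d,w)$ be the least $c$ for which some unpadded convolution $\mathbb R^{d\times d}\to\mathbb R^{c\times w\times w}$ is injective. Equivalently, it is the least $c$ for which there are $f_1,\dots,f_c\in\mathcal R_{a+1}$ with

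$$
f_1\mathcal R_w+\dots+f_c\mathcal R_w=\mathcal R_d.\tag{2.1}
$$

Comparing dimensions gives $\nu(d,w)\ge d^2/w^2$. We begin with small filters, for which this bound is not always sharp.

**Lemma 2.1.** *If $w\ge 2d/3$, then $\nu(d,w)=3$. If $d/2<w<2d/3$, then $\nu(d,w)=4$.*

*Proof.* In both cases $w>a$. If $(f_1,f_2)\ne0$, the kernel of $(g_1,g_2)\mapsto f_1g_1+f_2g_2$ contains $(gf_2,-gf_1)$ for every $g\in\mathcal R_{w-a}$. Its rank is therefore at most

$$
2w^2-(w-a)^2=d^2-2a^2<d^2 .
$$

Thus $\nu\ge3$. The four filters $1,u^a,v^a,u^av^a$ read the four corner windows of side $w$, which cover the image. Thus $\nu\le4$.

Suppose that $w\ge2d/3$, that is, $w\ge2a$. Take the filters

$$
1,\qquad u^av^a,\qquad (1+u^a)(1+v^a).\tag{2.2}
$$

Let $X$ be annihilated by all three. The first two show that $X$ vanishes on $[0,w)^2\cup[a,d)^2$. The remaining pixels are $[w,d)\times[0,a)$ and its transpose. For $(i,j)\in[w,d)\times[0,a)$, the third filter gives

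$$
X_{i-a,j}+X_{i,j}+X_{i-a,j+a}+X_{i,j+a}=0 .
$$

Since $a\le i-a<w$, all terms other than $X_{i,j}$ are zero. Hence $X_{i,j}=0$, and by symmetry $X=0$.

Now suppose that $a<w<2a$ and that $f=(f_1,f_2,f_3)$ satisfies (2.1). Since $1$ and $u^{d-1}$ belong to the sum, the $f_i$ have no nonconstant common factor, and one of them has degree $a$ in $u$. For $g\in\mathcal R_{w-a}^3$, the cross product $g\times f\in\mathcal R_w^3$ is a relation among the $f_i$. If $g\times f=0$, then $g=hf$ for a polynomial $h$, and the degree in $u$ forces $h=0$. The sum in (2.1) therefore has dimension at most

$$
3w^2-3(w-a)^2=d^2-(2a-w)^2<d^2,
$$

a contradiction. $\square$

For large filters, we first handle the border of the image explicitly. The next lemma then removes the remaining kernel without adding any filter.

**Lemma 2.2.** *Let $Y_0\subset\mathbb R^{d\times d}$ be a subspace with $\dim Y_0\le mw^2$. Given $f_1,\dots,f_m\in\mathcal R_{a+1}$, define $\Psi:Y_0\to\mathbb R^{m\times w\times w}$ by $\Psi X=(f_i\star X)_i$. Put $Y=\ker\Psi$ and $Z=(\operatorname{im}\Psi)^\perp$. Suppose that $A\subset[0,w)^2$ and $B,B'\subset[0,d)^2$ have the following properties.*

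1. *Every channel of every element of $Z$ is supported in $A$.*
2. *Every element of $Y$ is supported in $B\cup B'$ and is determined by its values on $B$.*
3. *The difference set $B-A$ is contained in $[0,a]^2$, and $B'-A$ is disjoint from $[0,a]^2$.*

*Then there are $m$ filters in $\mathcal R_{a+1}$ whose convolution is injective on $Y_0$.*

*Proof.* For $z\in(\mathbb R\setminus\{0\})^2$, let $h^z\in\mathcal R_{a+1}$ have coefficients $h^z_\alpha=z^\alpha$. For $p\in\mathbb R^m$, put $H_{z,p}X=(p_i\,h^z\star X)_i$. The three properties give, for $X\in Y$ and $\Theta\in Z$,

$$
\langle H_{z,p}X,\Theta\rangle=\lambda_z(X)\,\mu_{z,p}(\Theta),
$$

where

$$
\lambda_z(X)=\sum_{\gamma\in B}X_\gamma z^\gamma,\qquad
\mu_{z,p}(\Theta)=\sum_{i,\beta}p_i\Theta_{i,\beta}z^{-\beta}.
$$

A nonzero Laurent polynomial does not vanish identically. Hence the $\lambda_z$ span $Y^*$, by property 2, and the $\mu_{z,p}$ span $Z^*$.

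Let $s=\dim Y$. Then $\dim Z=mw^2-\dim Y_0+s\ge s$. Consider tuples $(z_t,p_t)_{t=1}^s$. The $\lambda_{z_t}$ are linearly independent outside a proper algebraic subset of such tuples, and the same holds for the $\mu_{z_t,p_t}$. Choose a tuple with both properties, and put $H=\sum_tH_{z_t,p_t}$. If $\Pi$ is the orthogonal projection onto $Z$, then $\Pi H$ is injective on $Y$.

Since $\Psi$ and $\Pi H$ have orthogonal ranges, $\Psi+\Pi H$ is injective on $Y_0$. Moreover,

$$
(I-\Pi+\varepsilon^{-1}\Pi)(\Psi+\varepsilon H)\longrightarrow\Psi+\Pi H\qquad(\varepsilon\to0)
$$

on $Y_0$. So the convolution $\Psi+\varepsilon H$ is injective on $Y_0$ for small $\varepsilon\ne0$. $\square$

We can now prove the main algebraic result.

**Theorem 2.1.** *If $1\le w\le d/2$, then $\nu(d,w)=\lceil d^2/w^2\rceil$.*

*Proof.* Only the upper bound is needed. Write $d=qw+r$ with $q\ge2$ and $0\le r<w$. If $r=0$, then $q^2$ monomial filters read windows that tile the image. Assume that $r>0$, and put

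$$
S=\{0\}\cup\{jw+r:1\le j<q\},\qquad G=[w,w+r)\subset[w,a).
$$

The intervals $[s,s+w)$ with $s\in S$ partition $[0,d)\setminus G$.

First use the $4(q-1)$ monomials $u^sv^t$ with $s,t\in S$ and at least one of $s,t$ in $\{0,a\}$. Their common kernel $Y_0$ consists of the images supported on the *core* $[w,a)^2$ and the four *notches*

$$
G\times[0,w),\qquad G\times[a,d),\qquad [0,w)\times G,\qquad [a,d)\times G .
$$

There remain $m=\lceil d^2/w^2\rceil-4(q-1)$ filters, and

$$
mw^2\ge\dim Y_0=(d-2w)^2+4rw .
$$

In particular, $m>4r/w$. We must find $m$ filters that are injective on $Y_0$. The following four cases exhaust the possibilities.

**Case 1: $m\ge4$.** Use $u^w,u^wv^a,v^w,u^av^w$, and let any other filters be zero. These windows cover the notches, so every image in the kernel is supported on the core. Lemma 2.2 applies with

$$
A=[0,w)^2,\qquad B=[w,a)^2,\qquad B'=\emptyset.\tag{2.3}
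$$

**Case 2: $m\in\{2,3\}$ and $2r\le w$.** Use $g=u^r+u^wv^a$ and $g'=v^w+u^av^r$, together with a zero filter if $m=3$. For $X\in Y_0$,

$$
\begin{aligned}
[g\star X]_{i,j}&=X_{i+r,j}\,1_{i\ge w-r}+X_{i+w,j+a}\,1_{i<r},\\
[g'\star X]_{i,j}&=X_{i,j+w}\,1_{j<r}+X_{i+a,j+r}\,1_{j\ge w-r}.
\end{aligned}\tag{2.4}
$$

Every notch pixel occurs exactly once in (2.4). Since $2r\le w$, it is the only term of its entry. Every image in the kernel is again supported on the core, and Lemma 2.2 applies with (2.3).

**Case 3: $m=1$.** Here $4r<w$. Use the single filter $g+g'$, with $g,g'$ as in Case 2. By (2.4), the output vanishes on

$$
A=[r,w-r)^2 .
$$

Every other output entry is a sum of one or two notch pixels, and distinct entries involve distinct pixels. Thus $Z$ is the space of arrays supported in $A$.

The entries with two terms are the following.

| Output position | First pixel | Second pixel |
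|---|---|---|
| $i\ge w-r,\ j<r$ | $(i,\ j+w)$ | $(i+r,\ j)$ |
| $i\ge w-r,\ j\ge w-r$ | $(i+r,\ j)$ | $(i+a,\ j+r)$ |
| $i<r,\ j\ge w-r$ | $(i+a,\ j+r)$ | $(i+w,\ j+a)$ |
| $i<r,\ j<r$ | $(i+w,\ j+a)$ | $(i,\ j+w)$ |

Put

$$
B=[w-r,a+r)^2,\qquad B'=[0,d)^2\setminus[r,d-r)^2 .
$$

The core and all first pixels lie in $B$, and all second pixels lie in $B'$. An image in the kernel takes opposite values on each pair and vanishes on all other notch pixels. This proves property 2.

Finally, $B-A\subset[1,a-1]^2$, whereas every element of $B'-A$ has a coordinate that is negative or greater than $a$. So Lemma 2.2 applies.

**Case 4: $m=3$ and $2r>w$.** Put $\rho=2r-w$ and $G'=[2w-r,w+r)$. For $X\in Y_0$, the filter $u^{w-r}+u^wv^a$ has output

$$
X_{i+w-r,j}\,1_{i\ge r}+X_{i+w,j+a}\,1_{i<r}.
$$

It reads $w^2$ distinct notch pixels. Use this filter and the one obtained by exchanging $u$ and $v$. Their common kernel $Y_1\subset Y_0$ consists of the images supported on the core, $G'\times[0,w)$, and $[0,w)\times G'$. Its dimension is $\dim Y_0-2w^2\le w^2$.

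As the third filter take $u^r+v^{2w-r}$, which is allowed because $2w-r<w+r\le a$. Its output on $Y_1$ is

$$
X_{i+r,j}\,1_{i\ge w-\rho}+X_{i,j+2w-r}\,1_{j<\rho}.
$$

Each remaining notch pixel occurs exactly once. Put

$$
A=[0,w-\rho)\times[\rho,w),\qquad B=[w-\rho,a)\times[w,a),\qquad B'=[0,d)\times[0,\rho).
$$

As in Case 3, the range consists of all arrays vanishing on $A$. In each entry with two terms, $(i,j+2w-r)\in B$ and $(i+r,j)\in B'$. The core lies in $B$. Moreover, $B-A\subset[1,a-1]^2$, and every element of $B'-A$ has a negative second coordinate. Lemma 2.2, applied to $Y_1$ and this one filter, finishes the proof. $\square$

We next consider several layers. A *chain* with sizes $d=w_0\ge w_1\ge\dots\ge w_n$ and channels $1=c_0,c_1,\dots,c_n$ is a sequence of unpadded convolutions

$$
\mathbb R^{c_{\ell-1}\times w_{\ell-1}\times w_{\ell-1}}\longrightarrow\mathbb R^{c_\ell\times w_\ell\times w_\ell}.
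$$

We call it *injective* if its composition is injective. The individual maps need not be injective, and the next lemma exploits this freedom. Its building blocks are those of Kronecker's normal form for matrix pencils.

**Lemma 2.3.** *Let $w\ge2$ and $c'\ge c$. Let $Z$ be a linear space of sequences $z=(z_0,\dots,z_{w-1})$ with $z_j\in\mathbb R^c$, and suppose that $\dim Z\le c'(w-1)$. Then there are $E,F\in\mathbb R^{c'\times c}$ such that*

$$
z\longmapsto(Ez_j+Fz_{j+1})_{j=0}^{w-2}
$$

*is injective on $Z$.*

*Proof.* First consider a group of $n\le w-1$ channels $z_{i,\cdot}$, $0\le i<n$. Map it to $n+1$ channels by

$$
z'_{i,j}=z_{i,j}+z_{i-1,j+1},\qquad 0\le i\le n,\quad 0\le j\le w-2,\tag{2.5}
$$

where $z_{-1,\cdot}=z_{n,\cdot}=0$. This map is injective. Indeed, if $z'=0$, consecutive entries on each diagonal $i+j=s$ are opposite. For $s\le w-2$ we have $z_{0,s}=z'_{0,s}=0$. For $s\ge w-1\ge n$ we have $z_{n-1,s-n+1}=z'_{n,s-n}=0$.

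Put $\delta=\max\{0,\,c-(c'-c)(w-1)\}$. Then $\delta\le c$ and $\delta\le cw-\dim Z$. The sequences $(\xi^jp)_j$, with $\xi\in\mathbb R$ and $p\in\mathbb R^c$, span the space of all sequences. We can therefore choose $\delta$ of them, say $(\xi_t^jp_t)_j$, that are independent modulo $Z$. After a small perturbation, the $p_t$ are independent as well. Extend them to a basis of $\mathbb R^c$, and use this basis for the channels.

On channel $t\le\delta$, apply $z_{t,j+1}-\xi_tz_{t,j}$. Divide the other $c-\delta$ channels into at most $c'-c$ groups of size at most $w-1$, and apply (2.5) to each group. This uses at most $c'$ output channels. The kernel is spanned by the $\delta$ chosen sequences, so it meets $Z$ only in zero. $\square$

**Theorem 2.2.** *For any sizes $d=w_0\ge\dots\ge w_n\ge1$, there is an injective chain with $c_\ell=\lceil d/w_\ell\rceil^2$.*

*Proof.* Start with $\mathbb R^d$ and apply Lemma 2.3 for $w=d,d-1,\dots,2$. At each step take $c=\lceil d/w\rceil$ and $c'=\lceil d/(w-1)\rceil$, and let $Z$ be the current $d$-dimensional image of $\mathbb R^d$. This gives one-dimensional convolutions whose composition is injective.

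The tensor square of each step is a two-dimensional unpadded convolution from $c^2$ to $c'^2$ channels. The tensor square of an injective map is injective. Composing the steps between consecutive sizes $w_{\ell-1}$ and $w_\ell$ gives the required chain. $\square$

The last result of this section shows that a narrow layer also constrains later layers.

**Lemma 2.4.** *Suppose that an injective chain has four channels at size $w$ and five channels at size $w'$, where $4w/5<w'<w$. Then*

$$
d^2\le5w'^2-(5w'-4w)^2 .
$$

*Proof.* Put $e=w-w'$. Taking adjoints gives a surjective composition $\mathcal R_{w'}^5\to\mathcal R_w^4\to\mathcal R_d$. The first map is a $4\times5$ matrix $M$ with entries in $\mathcal R_{e+1}$. Cramer's rule, applied to a submatrix of maximal rank, gives a nonzero $\theta\in\mathcal R_{4e+1}^5$ with $M\theta=0$. The kernel of the first map contains $\theta\,\mathcal R_{w'-4e}$, which has dimension $(5w'-4w)^2$. $\square$

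## 3 Minimal numbers of channels for classic CNNs

In this section, we pass from linear chains to ReLU networks. Let $d\ge4$, $\Omega=[0,1]^{d\times d}$, and $\sigma(t)=\max\{0,t\}$. As in [9], a classic CNN of depth $L$ is

$$
f^0(x)=x,\qquad f^\ell(x)=\sigma\big(K^\ell*f^{\ell-1}(x)+b^\ell\mathbf 1\big),\qquad f(x)=\langle\mathbf a,f^L(x)\rangle.\tag{3.1}
$$

Here $f^\ell(x)\in\mathbb R^{c_\ell\times d\times d}$ and $c_0=1$. Each $K^\ell$ is a multi-channel $3\times3$ kernel, applied with stride one and constant or periodic padding. There is one bias per channel, and $\mathbf a\in\mathbb R^{c_L\times d\times d}$ is arbitrary.

We call $(c_1,\dots,c_{L-1})$ *universal* if the functions (3.1), with all weights and $c_L$ free, are dense in $L^2(\Omega)$.

Let $P_*=(\lfloor d/2\rfloor,\lfloor d/2\rfloor)$, and let $Q_\ell$ be the set of pixels $P\in[0,d)^2$ with $\|P-P_*\|_\infty\le L-\ell$. This is a square of side

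$$
w_\ell=\min\{d,\ 2(L-\ell)+1\}.\tag{3.2}
$$

From now on, chains have the sizes $w_0,\dots,w_{L-1}$. We have $w_0=d$ exactly when $L\ge\lfloor d/2\rfloor$.

**Lemma 3.1.** *Let $L\ge\lfloor d/2\rfloor$, and suppose that there is an injective chain with channels $c_1,\dots,c_{L-1}$. Then every function*

$$
\sum_{i=1}^N\alpha_i\,\sigma(\langle\omega_i,x\rangle+\beta_i)\tag{3.3}
$$

*equals on $\Omega$ a CNN (3.1) with these channels and $c_L=N$. In particular, $(c_1,\dots,c_{L-1})$ is universal.*

*Proof.* The square $Q_{\ell-1}$ extends $Q_\ell$ by at most one pixel on each side. The $\ell$-th map of the chain is therefore realized on $Q_\ell$ by a $3\times3$ kernel whose nonzero entries read only $Q_{\ell-1}$. Choose $b^1,\dots,b^{L-1}$ successively so large that all pre-activations in these layers are nonnegative on $\Omega$.

Then $x\mapsto f^{L-1}(x)|_{Q_{L-1}}$ is affine with injective linear part. The last kernel reads all of the $3\times3$ square $Q_{L-1}$ at $P_*$. Hence $K^L$ and $b^L$ can produce any affine function of $x$ at $P_*$, independently in each channel. Take $\mathbf a$ equal to $\alpha_i$ at $P_*$ in channel $i$, and zero elsewhere. Universality follows because the functions (3.3) are dense in $C(\Omega)$ [12]. $\square$

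A converse must apply to sequences of networks whose weights may be unbounded. The next lemma provides regions of linearity that do not shrink along such a sequence.

**Lemma 3.2.** *Consider a sequence of feed-forward ReLU networks on $\mathbb R^D$, each with $T$ neurons, with skip connections allowed. After passing to a subsequence, there are finitely many nonzero affine functions $\lambda_h$ with the following property. If no $\lambda_h$ has a zero on a compact convex set $\Gamma$, then in all but finitely many of the networks, every pre-activation is affine on $\Gamma$ and does not change sign there.*

*Proof.* Assign $0$ or $1$ to each neuron, and replace its ReLU by multiplication with that number. Every pre-activation becomes affine. All assignments together give a list of $T2^T$ affine functions for each network. Replace the zero functions in the list by the constant $1$, and normalize all coefficient vectors to unit length. Along a subsequence, the lists converge to nonzero affine functions $\lambda_h$.

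If no $\lambda_h$ has a zero on $\Gamma$, then eventually no listed function does. Now argue by induction over the neurons. If the earlier pre-activations do not change sign on $\Gamma$, the next one agrees there with zero or with a multiple of a listed function. $\square$

One target function will suffice for all lower bounds, namely $\mathcal G(x)=e^{-\|x\|^2}$ with the Frobenius norm.

**Lemma 3.3.** *Let $U\subset\Omega$ be a nonempty open cube, and let $f_n=\sum_Pg_{n,P}$ be sums of continuous functions indexed by the pixels. Suppose that each $g_{n,P}$ is constant in $U$ along the direction of some unit vector $\omega_{n,P}$. Then $f_n$ does not converge to $\mathcal G$ in $L^2(\Omega)$.*

*Proof.* As distributions on $U$, we have $\prod_P\partial_{\omega_{n,P}}f_n=0$. Pass to a subsequence with $\omega_{n,P}\to\omega_P$ for every $P$. Convergence to $\mathcal G$ would give $\prod_P\partial_{\omega_P}\mathcal G=0$ on $U$. But this derivative is $\mathcal G$ times a polynomial whose leading part is $\prod_P(-2\langle\omega_P,x\rangle)\neq0$. $\square$

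**Theorem 3.1.** *Suppose that $\mathcal G$ is a limit in $L^2(\Omega)$ of CNNs (3.1) with fixed $c_1,\dots,c_{L-1}$.*

1. *For either padding, $c_\ell w_\ell^2\ge d^2$ for $0\le\ell<L$. In particular, $L\ge\lfloor d/2\rfloor$.*
2. *If $d=2L+1$ and the padding is constant, there is an injective chain with channels $c_1,\dots,c_{L-1}$.*

*Consequently, in the setting of part 2, universality is equivalent to the existence of an injective chain.*

*Proof.* Let $f_n\to\mathcal G$. Write $f_n=\sum_Pg_{n,P}$, where $g_{n,P}$ is the contribution of pixel $P$ of the last layer. Apply Lemma 3.2 to the first $L-1$ layers, whose number of neurons is fixed.

For part 1, take an open cube $U\subset\Omega$ whose closure contains no zero of any $\lambda_h$. For large $n$, the map $f_n^\ell$ is affine on $U$. The function $g_{n,P}$ depends on at most $c_\ell w_\ell^2$ entries of $f_n^\ell$. If $c_\ell w_\ell^2<d^2$, these entries are all constant in $U$ along some direction. This contradicts Lemma 3.3.

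For part 2, we choose $U$ so that, within each channel, all relevant pixels have the same activation pattern. For $\xi,\eta>0$, consider the line of images

$$
[X_s]_{i,j}=\tfrac12+s\,\xi^i\eta^j,\qquad s\in\mathbb R .
$$

A nonzero linear functional applied to $(\xi^i\eta^j)_{i,j}$ is a nonzero polynomial in $\xi,\eta$. We may therefore fix $\xi,\eta$ so that no $\lambda_h$ vanishes identically on this line. Then there is $s_0>0$ such that $\lambda_h(X_s)\neq0$ for all $h$ and all $0<s\le s_0$.

Choose $s>0$ so small that $X_s$ is interior to $\Omega$ and that all the numbers

$$
s_\tau=s\,\xi^{\tau_1}\eta^{\tau_2},\qquad \tau\in\mathbb Z^2,\quad \|\tau\|_\infty\le L,
$$

lie in a compact interval $I\subset(0,s_0]$. Let $\Gamma$ be the closed $\delta$-neighborhood of $\{X_t:t\in I\}$ in the maximum norm, and let $U$ be the open cube of radius $\delta$ about $X_s$. For small $\delta$, we have $U\subset\Omega$, and no $\lambda_h$ has a zero on $\Gamma$.

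Fix a large $n$, a layer $1\le\ell<L$, and one of its channels. Let $\varphi(x)$ be the pre-activation of that channel at $P_*$. It does not change sign on $\Gamma$. For $x\in U$ and $P_*+\tau\in Q_\ell$, define

$$
x^\tau_\gamma=\begin{cases}x_{\gamma+\tau},&\gamma+\tau\in[0,d)^2,\\ [X_{s_\tau}]_\gamma,&\text{otherwise}.\end{cases}
$$

Then $\|x^\tau-X_{s_\tau}\|_\infty<\delta$, so $x^\tau\in\Gamma$. Since $d=2L+1$, the computation of layer $\ell$ on $Q_\ell$ never uses padding. By weight sharing, the pre-activation at $P_*+\tau$ equals $\varphi(x^\tau)$.

Thus the ReLU of this channel acts as multiplication by a single number in $\{0,1\}$, for all pixels of $Q_\ell$ and all $x\in U$. Absorb these numbers into the kernels. The linear part of $x\mapsto f_n^{L-1}(x)|_{Q_{L-1}}$ on $U$ is then the composition of a chain with channels $c_1,\dots,c_{L-1}$.

If no such chain is injective, $g_{n,P_*}$ is constant in $U$ along some direction. Every other output pixel has distance greater than $L$ from some input pixel, so with constant padding its contribution is independent of that input pixel. This again contradicts Lemma 3.3. The final assertion follows with Lemma 3.1. $\square$

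For $L\ge\lfloor d/2\rfloor$ and $1\le\ell<L$, let $c_\ell^*$ be the least value of $c_\ell$ in a universal architecture of depth $L$. Combining the preceding results gives our main theorem.

**Theorem 3.2.**

1. *If $w_\ell\le d/2$, then $c_\ell^*=\lceil d^2/w_\ell^2\rceil$ for either padding. If $w_\ell>d/2$, then $c_\ell^*\le4$.*
2. *If $d=2L+1$ and the padding is constant, then $c_\ell^*$ is given by (1.1) for every $1\le\ell<L$.*
3. *In the setting of part 2, $(c_1^*,\dots,c_{L-1}^*)$ is not universal when $d$ is sufficiently large.*

*Proof.* Any injective convolution $\mathbb R^{d\times d}\to\mathbb R^{c\times w_\ell\times w_\ell}$ extends to an injective chain with $c_\ell=c$. To see this, let each layer $j<\ell$ store every window of side $w_j$ of the input in a separate channel, as in [9]. This is possible because every such window lies in a window of side $w_{j-1}$. Layer $\ell$ forms the required linear combinations of the windows of side $w_\ell$. Each later layer $j$ splits every channel into all its windows of side $w_j$, which is an injective operation.

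Lemma 3.1 therefore gives $c_\ell^*\le\nu(d,w_\ell)$ when $w_\ell<d$, and $c^*_\ell=1$ when $w_\ell=d$. Part 1 follows from Lemma 2.1, Theorem 2.1, and Theorem 3.1(1).

In the setting of part 2, a universal architecture admits an injective chain by Theorem 3.1(2). Its first $\ell$ maps compose to an injective convolution. Hence $c_\ell^*=\nu(d,d-2\ell)$, which is (1.1).

For part 3, let $w$ and $w'$ be the least odd integers exceeding $d/2$ and $d/\sqrt5$. For large $d$, the layers of these sizes have minima $4$ and $5$. If both were attained, Theorem 3.1(2) and Lemma 2.4 would give

$$
d^2\le5w'^2-(5w'-4w)^2=\big(1-(\sqrt5-2)^2\big)d^2+O(d),
$$

which is false for large $d$. $\square$

**Remark 3.1.** For even $a$, the polynomial $1+u^a$ is a product of real quadratics. Each filter in (2.2) is then a product of $3\times3$ filters. So, in the setting of part 2, three channels can be used in all layers $\ell\le d/6$ at once.

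To state the result for all layers together, we recall a theorem of Siegel and Xu [17]. Fix $b_0>\sup_\Omega\|x\|$. Let $\|\cdot\|_{\mathcal K_1}$ be the gauge of the closed symmetric convex hull in $L^2(\Omega)$ of

$$
\{\sigma(\langle\omega,x\rangle+b):\|\omega\|=1,\ |b|\le b_0\}.
$$

If $\|f\|_{\mathcal K_1}<\infty$, then for each $N$ there is a function $f_N$ of the form (3.3) with

$$
\|f-f_N\|_{L^2(\Omega)}\le C\,N^{-\frac12-\frac3{2d^2}}\|f\|_{\mathcal K_1},\tag{3.4}
$$

where $C$ is independent of $f$ and $N$.

**Theorem 3.3.** *Let $L\ge\lfloor d/2\rfloor$. For either padding, the architecture*

$$
c_\ell=\lceil d/w_\ell\rceil^2,\qquad 1\le\ell<L,\tag{3.5}
$$

*is universal, and with $c_L=N$ it attains (3.4). Moreover, over all universal architectures of all depths,*

$$
\min\sum_{\ell=1}^{L-1}c_\ell=\Big(\frac{\pi^2}8-1\Big)d^2+O(d\log d),
$$

$$
\min\sum_{\ell=1}^{L-1}9\,c_{\ell-1}c_\ell=\Big(\frac{9\pi^2}{16}-\frac{11}2\Big)d^4+O(d^3).
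$$

*The architecture (3.5) with $L=\lfloor d/2\rfloor$ satisfies both asymptotic formulas.*

*Proof.* The first assertion follows from Theorem 2.2 and Lemma 3.1.

By Theorem 3.1(1), every universal architecture has $L\ge\lfloor d/2\rfloor$ and $c_{L-j}\ge d^2/(2j+1)^2$ for $1\le j\le\lfloor d/2\rfloor$. For (3.5) with $L=\lfloor d/2\rfloor$, we have

$$
c_{L-j}=\frac{d^2}{(2j+1)^2}+O(d/j)
$$

in the same range. The errors in the two sums are therefore $O(\sum_{j\le d}d/j)$ and $O(\sum_jd^3/j^3)$. It remains to use

$$
\sum_{j\ge1}\frac1{(2j+1)^2}=\frac{\pi^2}8-1,\qquad
\sum_{j\ge1}\frac9{(2j+1)^2(2j+3)^2}=\frac{9\pi^2}{16}-\frac{11}2 .
$$

Truncating these series at $j=\lfloor d/2\rfloor-1$ changes each total by $O(d)$. $\square$

The following table compares the numbers of channels for $d=21$, $L=10$, and constant padding.

| Layer $\ell$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
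| Construction of [9] | 9 | 25 | 49 | 81 | 121 | 169 | 225 | 289 | 361 |
| Architecture (3.5) | 4 | 4 | 4 | 4 | 4 | 9 | 9 | 25 | 49 |
| Minimum $c^*_\ell$ | 3 | 3 | 3 | 4 | 4 | 6 | 9 | 18 | 49 |

For $32\times32$ images, the number of channels before the last layer falls from $5455$ to $270$. By Theorem 3.1(1), no universal architecture of any depth has fewer than $230$.

Theorem 3.2 and the two asymptotic formulas also hold when universality is defined by density in $C(\Omega)$. Indeed, the upper bounds come from exact representations, and uniform convergence implies convergence in $L^2(\Omega)$.

## 4 Numbers of channels for ResNet and MgNet

In this section, we extend (3.5) to the residual networks studied in [9]. Starting from $f^0=x$, their blocks $j=1,\dots,J$ have the following forms.

**ResNet:**
$$
f^j=\sigma\big(R^j*f^{j-1}+B^j*\sigma(A^j*f^{j-1}+p^j\mathbf 1)+b^j\mathbf 1\big).
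$$

**Pre-act ResNet:**
$$
f^j=R^j*f^{j-1}+\sigma\big(B^j*\sigma(A^j*f^{j-1}+p^j\mathbf 1)+b^j\mathbf 1\big).
$$

**MgNet:** the pre-act block, with $A^j*f^{j-1}$ replaced by $\theta^j*x-A^j*f^{j-1}$.

The output is $\langle\mathbf a,f^J\rangle$. The $3\times3$ kernels $A^j,B^j,\theta^j$ are free, while the $1\times1$ kernels $R^j$ are prescribed. Put $L=2J$ and define $w_\ell$ by (3.2). Let $c_{2j-1}$ be the number of inner channels of block $j$, and let $c_{2j}$ be its number of output channels.

**Theorem 4.1.** *Let $2J\ge\lfloor d/2\rfloor$, and let $c_1,\dots,c_{L-1}$ be given by (3.5). Take $c_L=N$ for ResNet, and $c_L=N+2$ for pre-act ResNet and MgNet. For any prescribed kernels $R^j$, these networks represent every function (3.3) on $\Omega$, and hence attain (3.4).*

*Conversely, for $1\le j<J$, universality requires $c_{2j}\ge d^2/w_{2j}^2$ for ResNet and pre-act ResNet, and $c_{2j}\ge d^2/w_{2j}^2-1$ for MgNet.*

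*Proof.* Let $K^1,\dots,K^{L-1}$ realize the chain of Theorem 2.2 as in Lemma 3.1, and let $\Psi$ be its composition. For the two ResNets, put $A^j=K^{2j-1}$ for $j\le J$ and $B^j=tK^{2j}$ for $j<J$. Choose all biases except $b^J$ so large that the corresponding ReLUs act as the identity on $\Omega$.

The map from $x$ to the inner layer of the last block, restricted to $Q_{L-1}$, has linear part $t^{J-1}(\Psi+O(1/t))$. It is injective for large $t$. Hence $B^J$ and $b^J$ can produce arbitrary affine functions of $x$ at $P_*$.

For ResNet, the skip term at $P_*$ is affine in $x$ and can be subtracted before the last activation. This gives (3.3).

For pre-act ResNet, use the output weights $(\alpha_1,\dots,\alpha_N,1,-1)$ at $P_*$, and zero elsewhere. The skip term contributes an affine function $l(x)$ that does not depend on $B^J$ or $b^J$. Following [9], we cancel it with the two additional channels. Their pre-activations are chosen as $-l$ and $l$, so they contribute $\sigma(-l)-\sigma(l)=-l$. MgNet contains pre-act ResNet, by taking $\theta^j=0$ and changing the sign of $A^j$.

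For the converse, the contribution of one output pixel depends on at most $c_{2j}w_{2j}^2$ entries of $f^j$. For MgNet, it also depends on at most $w_{2j}^2$ entries of $x$. Since Lemma 3.2 allows skip connections, the proof of Theorem 3.1(1) applies. $\square$

## 5 Conclusion

For odd image size, constant padding, and minimal depth, a ReLU CNN architecture is universal precisely when its linear unpadded counterpart can be injective. Together with an exact count of the filters needed to determine an image, this gives the minimal number of channels in every layer. The minima cannot all be attained together for large images. Nevertheless, one explicit architecture has asymptotically minimal total numbers of channels and kernel entries, for both paddings and among all depths.

Some questions remain open. For even $d$ or periodic padding, we have shown that the early layers need at most four channels, but we have not found their exact minima. We do not know whether $c_\ell^*+O(1)$ channels can be used in all layers simultaneously, whereas (3.5) uses $c_\ell^*+O(\sqrt{c_\ell^*})$. Finally, our constructions do not control the size of the weights, and it would be useful to know how many channels a well-conditioned representation requires.
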